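# A Short Proof for Stochastic Steiner Tree with Non-Uniform Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage stochastic Steiner tree problem with non-uniform inflation, each edge of an undirected $n$-vertex graph has a Monday cost and an unrelated Tuesday cost. Neither cost depends on the random terminal set that is revealed on Tuesday. Gupta, Hajiaghayi and Kumar (APPROX 2007) obtained the approximation ratio $O(\log^2(\min(N,\lambda))\log^4 n\log\log n)$, where $N$ is the number of scenarios and $\lambda$ is the largest inflation of an edge.

We give a short, self-contained proof of the stronger ratio $O(\log^4 n)$. When the scenarios are listed, the algorithm is deterministic and runs in polynomial time. When they can only be sampled, the guarantee holds in expectation and the running time also depends polynomially on $\lambda$. The proof rounds the natural cut LP with two greedy scans. It also works when each scenario is a Steiner forest instance.

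## 1 Introduction

We consider a network that is built over two days. *We know a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, two nonnegative edge costs $c_M$ and $c_T$, and a distribution $\pi$ on subsets of $V$, called scenarios. On Monday we buy a set $E_M$ at the prices $c_M$. On Tuesday we see a scenario $S$ drawn from $\pi$, and we buy a set $E_T(S)$ at the prices $c_T$ so that $E_M\cup E_T(S)$ connects $S$.* Let $\mathsf{OPT}$ be the least possible value of

$$c_M(E_M)+\mathbf E_{S\leftarrow\pi}\,[\,c_T(E_T(S))\,].$$

In the *explicit model*, the input lists the $N$ scenarios and their positive probabilities. In the *black-box model*, we can only draw independent samples from $\pi$, and we have a number $\lambda\ge1$ with $c_T\le\lambda c_M$.

The main theorem of Gupta, Hajiaghayi and Kumar [12] is an $O(\log^2(\min(N,\lambda))\log^4 n\log\log n)$-approximation for this problem. (As usual, logarithms in such bounds are read as at least 1.) Their proof passes through a group version of cost-distance, a pairing problem, and a minimum-density junction tree problem. It relies on low-stretch spanning trees [10] and on the integrality gap of single-sink cost-distance [9]. We use none of these, and we prove the following statement, which implies theirs.

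**Theorem 1 (Main Theorem).** *Two-stage stochastic Steiner tree with non-uniform inflation and scenario-independent costs has an $O(\log^4 n)$-approximation algorithm. In the explicit model, the algorithm is deterministic and runs in polynomial time. In the black-box model, it runs in time polynomial in the input size and $\lambda$, and the guarantee holds in expectation over its samples.*

The authors of [12] asked whether the ratio and the running time can be made independent of $N$ and $\lambda$. Theorem 1 settles this for the ratio. They also asked about stochastic Steiner *forest*, where a scenario is a set of vertex pairs and each pair must be connected. One more short lemma handles that problem.

**Theorem 2 (Steiner Forest).** *The guarantees of Theorem 1 hold, under the same assumptions, for two-stage stochastic Steiner forest.*

**Our Techniques.** We measure distance in metrics that mix the two costs, and call a ball *heavy* if the LP spends a lot in it on Monday. For each of $O(\log n)$ Monday budgets, we greedily choose disjoint heavy balls and join their centers by a greedy spanner. This is all that we buy on Monday.

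In the analysis, a terminal climbs from center to center, doubling the budget, until its own ball is no longer heavy. If two terminals stop near each other at the same budget, they are cheap to connect on Tuesday. If no two terminals are cheap to connect, we find many nearly disjoint balls in which the LP pays on Tuesday. Hence every set of terminals contains a cheap pair, and a minimum spanning tree is a good Tuesday solution. In particular, the algorithm never has to choose a pairing of the terminals.

The only outside results needed for Theorem 1 are standard linear programming facts and, in the black-box model, Hoeffding's inequality. Sections 3 and 4 contain the whole rounding argument.

### 1.1 Related Work

**Stochastic Steiner Tree.** Constant ratios are known when $c_T$ is a multiple of $c_M$, by sampling [14, 15] and by LP rounding [16]. For unrelated costs, we know of no earlier proof of a polylogarithmic ratio other than [12]. The reduction from the black-box model to the explicit one is due to Charikar, Chekuri and Pál [5]. We prove the crude form of it that we need.

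**Buy-at-Bulk.** When every scenario is a single pair, the problem is essentially non-uniform multicommodity buy-at-bulk. Polylogarithmic ratios for that problem were obtained with junction trees [7, 19] and with hop-constrained oblivious routing [8].

The work closest in method to ours is that of Gholami and Hajiaghayi [11], who round the flow LP within a factor logarithmic in the number of pairs. They pack centers at geometrically spaced buying levels, scanning in order of length. They then give each pair a path up and down these levels and build a spanner on the centers. Our Monday construction has the same outline, for which the priority is theirs. Their theorem concerns prescribed pairs, and its tight bound uses a specially designed spanner. We accept more logarithms and use the textbook spanner. The step we add is Lemma 6, which treats a whole terminal set directly from the cut LP.

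**Classical Tools.** Metrics that mix buying and renting costs appear in [6, 20]. Disjoint balls and girth arguments are used for online Steiner forest in [3, 4]. Choosing disjoint balls by increasing radius is standard in facility location [21], and climbing a hierarchy of centers is familiar from distance oracles [22]. The greedy spanner is due to Althöfer et al. [2]. Summing closest-pair bounds into a harmonic series follows the usual analysis of greedy online Steiner tree; see [18].

## 2 Reduction to the Explicit Model

For $F\subseteq E$, let $g(F,S)$ be the least Tuesday cost of extending $F$ to connect $S$, and put

$$\mathsf{cost}(F)=c_M(F)+\mathbf E_S[g(F,S)].$$

Let $D_F$ be the shortest-path distance in which edges of $F$ have length $0$ and all other edges have length $c_T$.

On Tuesday we always use the same rule. We take a minimum spanning tree of $S$ under $D_{E_M}$ and buy the missing edges of the corresponding shortest paths. This costs at most the weight of that tree. The weight is at most $2g(E_M,S)$, as one sees by doubling an optimal Steiner tree and shortcutting an Euler tour. So it remains to choose $E_M$.

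**Lemma 1 (Sampling; cf. [5]).** *Suppose that in the explicit model we can find, in polynomial time, a set $F$ with $\mathsf{cost}(F)\le\alpha\,\mathsf{OPT}$, where $\alpha$ depends only on $n$. Then in the black-box model we can find a set $F$ with $\mathbf E[\mathsf{cost}(F)]\le(2\alpha+2)\,\mathsf{OPT}$, in time polynomial in the input size and $\lambda$.*

*Proof.* Draw $K=\lceil\lambda^2(m+1+\ln\lambda)\rceil$ scenarios, and let $\widehat{\mathsf{cost}}$ be the objective for their empirical distribution. Let $F$ be the output of the explicit algorithm on that distribution, and let $F^*$ be optimal for $\pi$. Then

$$\mathbf E[\widehat{\mathsf{cost}}(F)]\le\alpha\,\mathbf E[\widehat{\mathsf{cost}}(F^*)]=\alpha\,\mathsf{OPT}.$$

For each $J\subseteq E$, the *saving* $g(\emptyset,S)-g(J,S)$ lies in $[0,\lambda c_M(J)]$. Call the sample *good* if, for every $J$, the empirical mean of the saving is within $c_M(J)$ of its true mean.

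Hoeffding's inequality [17] says that the mean of $K$ independent copies of a $[0,R]$-valued variable deviates from its expectation by more than $t$ with probability at most $2e^{-2Kt^2/R^2}$. Sets with $c_M(J)=0$ have no deviation. By a union bound over the other sets, the sample is bad with probability at most $2^{m+1}e^{-2K/\lambda^2}\le1/\lambda$.

The difference of two costs depends only on Monday costs and mean savings. So for a good sample,

$$\mathsf{cost}(F)-\mathsf{OPT}\le\widehat{\mathsf{cost}}(F)-\widehat{\mathsf{cost}}(F^*)+c_M(F)+c_M(F^*)\le2\,\widehat{\mathsf{cost}}(F).$$

For a bad sample, $g(F,S)\le g(\emptyset,S)\le\lambda c_M(F^*)+g(F^*,S)$ gives $\mathsf{cost}(F)\le\widehat{\mathsf{cost}}(F)+\lambda\,\mathsf{OPT}$. Taking expectations,

$$\mathbf E[\mathsf{cost}(F)]\le\mathsf{OPT}+2\alpha\,\mathsf{OPT}+\tfrac1\lambda\cdot\lambda\,\mathsf{OPT}.\qquad\square$$

From now on the scenarios are listed explicitly.

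## 3 The Cut Relaxation and Its Balls

Write $\delta(U)$ for the set of edges with exactly one end in $U$. Consider the following relaxation.

$$
\begin{aligned}
\min\quad&\sum_e c_M(e)\,x_e+\sum_S\pi(S)\sum_e c_T(e)\,y^S_e\\
\text{s.t.}\quad&\sum_{e\in\delta(U)}(x_e+y^S_e)\ge1\quad\text{for all }S\text{ and all }U\subseteq V\text{ separating two vertices of }S,\\
&x,y\ge0.
\end{aligned}
$$

Minimum cut computations separate the constraints, so we can find an optimal solution $(x,y)$ in polynomial time. Its value $Z$ is at most $\mathsf{OPT}$. If $Z=0$, the supports of $x$ and of the $y^S$ form a solution of cost zero. We therefore assume $Z>0$.

Record the LP's spending at each vertex by

$$\mu(v)=\sum_{e\ni v}c_M(e)\,x_e,\qquad \nu_S(v)=\sum_{e\ni v}c_T(e)\,y^S_e,$$

and extend $\mu$ and $\nu_S$ additively to vertex sets. Put $Y_S=Z+\nu_S(V)$, where the term $Z$ only serves to make $Y_S$ positive. Then $\mu(V)\le2Z$ and $\mathbf E_S[Y_S]\le3Z$.

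Let $h=\lceil\log_2 n\rceil+3$. We use the following Monday budgets $B_i$ and set $\mathcal L$ of Tuesday budgets:

$$B_i=2^iZ/n\quad(0\le i\le h),\qquad \mathcal L=\{\,2hY_S/k:\ S\text{ a scenario},\ k=1,\dots,n\,\}.$$

We call the index $i$ a *level*.

**Definition 3 (Heavy and Light Balls).** *For a level $i$ and $L\in\mathcal L$, let $d_{i,L}$ be the shortest-path distance under the edge lengths*

$$\min\{\,c_M(e)/B_i,\ c_T(e)/L\,\}.$$

*The ball $A_{i,L}(v)=\{w:d_{i,L}(v,w)\le1\}$ is* heavy *if $\mu(A_{i,L}(v))\ge B_i/2$, and* light *otherwise.*

We will often use the fact that distances can only shrink when $i$ or $L$ grows. Every ball at level $h$ is light, because $B_h/2\ge4Z>\mu(V)$.

**Lemma 2 (Light Balls Pay on Tuesday).** *Let $u,v\in S$. If $A=A_{i,L}(v)$ is light and $u\notin A$, then $\nu_S(A)>L/2$.*

*Proof.* Choose $t$ uniformly from $[0,1]$ and let $U=\{w:d_{i,L}(v,w)\le t\}$. Then $v\in U\subseteq A$, so $U$ separates $v$ from $u$. An edge lies in $\delta(U)$ with probability at most its length, and only if it has an end in $A$. Averaging the constraint for $U$ gives

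$$1\le\frac{\mu(A)}{B_i}+\frac{\nu_S(A)}{L}<\frac12+\frac{\nu_S(A)}L.\qquad\square$$

### 3.1 The Greedy Spanner: A Standard Subroutine

**Lemma 3 ([2]).** *Given an edge-weighted simple graph on $p\le n$ vertices, we can select at most $2p$ edges in polynomial time with the following property. The ends of every edge of weight $L$ are joined by a path of at most $2h$ selected edges, each of weight at most $L$.*

*Proof.* Scan the edges by nondecreasing weight. Select an edge unless its ends are already joined by a path of at most $2h$ selected edges. The required paths then exist. No cycle of selected edges has length at most $2h$, since its last edge would have been rejected.

Suppose more than $2p$ edges are selected. Repeatedly deleting vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3. From any of its vertices there are at least $2^h>n$ non-backtracking walks of length $h$. Two of them end at the same vertex, so their union contains a cycle of length at most $2h$. This is a contradiction. $\square$

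## 4 An Algorithm for Rounding the Relaxation

This section proves the following result.

**Theorem 4 (Rounding).** *In the explicit model with $Z>0$, we can find in deterministic polynomial time a set $E_M$ with $c_M(E_M)\le192\,hZ$, such that every listed scenario $S$ has a spanning tree of weight at most $64\,h^4Y_S$ under $D_{E_M}$.*

Since $\mathbf E_S[Y_S]\le3Z$, the total expected cost is at most $384\,h^4Z=O(\log^4n)\cdot\mathsf{OPT}$. Together with Section 2, this proves Theorem 1.

### 4.1 Buying Edges on Monday

Set $H_0=V$. For $i=1,\dots,h$, perform two steps.

1. **Choose hubs.** Scan the heavy balls $A_{i,L}(v)$, over all $v\in V$ and $L\in\mathcal L$, by nondecreasing $L$. Keep a ball if it is disjoint from all balls already kept at level $i$. Let $H_i$ be the set of centers of the kept balls.
2. **Link hubs.** Form a graph on $H_{i-1}\cup H_i$ in which distinct $a,b$ are adjacent if $d_{i,L}(a,b)\le8$ for some $L\in\mathcal L$. The weight of $ab$ is the least such $L$. Apply Lemma 3, and call the selected edges *links*. For each link $ab$ of weight $L$, take a $d_{i,L}$-shortest path from $a$ to $b$ in $G$, and buy those of its edges that satisfy $c_M(e)/B_i\le c_T(e)/L$.

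This takes polynomial time because $|\mathcal L|\le nN$. Let $E_M$ be the set of all edges bought, and write $D=D_{E_M}$.

**Lemma 4 (Hubs and Links).** *For $1\le i\le h$ and $L\in\mathcal L$, the following hold.*

**(a)** *If $A_{i,L}(v)$ is heavy, then $d_{i,L}(v,a)\le2$ for some $a\in H_i$.*

**(b)** *If $a,b\in H_{i-1}\cup H_i$ and $d_{i,L}(a,b)\le8$, then $D(a,b)\le16hL$.*

*Moreover, $c_M(E_M)\le192\,hZ$.*

*Proof.* A heavy ball $A_{i,L}(v)$ meets a kept ball $A_{i,L'}(a)$ with $L'\le L$, possibly itself. Since $d_{i,L}\le d_{i,L'}$, this gives (a).

The path of a level-$i$ link of weight $L'$ has length at most 8 under $d_{i,L'}$. So the edges we buy on it have Monday cost at most $8B_i$, and its other edges have Tuesday cost at most $8L'$. In (b), Lemma 3 joins $a$ to $b$ by at most $2h$ links of weight at most $L$. Hence $D(a,b)\le2h\cdot8L$.

The balls kept at level $i$ are disjoint and heavy, and $\mu(V)\le2Z$, so $|H_i|\le4Z/B_i$. This bound also holds for $i=0$, since $n=Z/B_0$. Therefore $|H_{i-1}\cup H_i|\le12Z/B_i$. Level $i$ thus has at most $24Z/B_i$ links, which together cost at most $192Z$ on Monday. $\square$

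### 4.2 Finding a Close Pair on Tuesday

Fix $L\in\mathcal L$ and abbreviate $d_{i,L}$ to $d_i$. For a vertex $v$, let $\ell(v)$ be the least level $i\ge1$ at which $A_{i,L}(v)$ is light, and let $A_v$ be that light ball. Recall that $\ell(v)\le h$.

**Lemma 5 (Climbing Lemma).** *Let $u,v\in V$ and $i=\min\{\ell(u),\ell(v)\}$. If $d_i(u,v)\le4$, then $D(u,v)\le32h^2L$.*

*Proof.* Put $u_0=u\in H_0$. For $1\le j<i$, the ball $A_{j,L}(u)$ is heavy, so Lemma 4(a) gives $u_j\in H_j$ with $d_j(u,u_j)\le2$. Define $v_0,\dots,v_{i-1}$ in the same way, and consider the sequence

$$u=u_0,\ u_1,\ \dots,\ u_{i-1},\ v_{i-1},\ \dots,\ v_1,\ v_0=v.$$

For $1\le j<i$, both $d_j(u_{j-1},u_j)$ and $d_j(v_{j-1},v_j)$ are at most $2+2$. In the middle, $d_i(u_{i-1},v_{i-1})\le2+4+2$. By Lemma 4(b), each of the $2i-1<2h$ steps has $D$-length at most $16hL$. $\square$

**Lemma 6 (Close Pair Lemma).** *Among any $k+1\ge2$ vertices of a scenario $S$, some two are at $D$-distance at most $64h^3Y_S/k$.*

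*Proof.* Take $L=2hY_S/k\in\mathcal L$, so that the claimed bound equals $32h^2L$. Suppose that the claim fails. By Lemma 5, any two distinct vertices $u,v$ among the given ones satisfy

$$d_{\min\{\ell(u),\ell(v)\}}(u,v)>4.\tag{4.1}$$

Set aside a given vertex $w$ with the largest value of $\ell$, and consider the light balls $A_v$ of the other $k$. By (4.1), each of them misses $w$, so Lemma 2 gives $\nu_S(A_v)>L/2$. Also by (4.1), those of the same level are disjoint, so every vertex of $G$ lies in at most $h$ of them. Hence

$$kL/2<\sum_v\nu_S(A_v)\le h\,\nu_S(V)\le hY_S=kL/2,$$

a contradiction. $\square$

*Proof of Theorem 4.* Lemma 4 bounds the Monday cost. Given $S$, repeatedly join the two $D$-closest remaining vertices of $S$ and discard one of them, until only one remains. This builds a spanning tree of $S$. By Lemma 6, its weight is at most

$$64h^3Y_S\sum_{k=1}^{n}\frac1k\le64h^4Y_S.\qquad\square$$

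## 5 Extension to Steiner Forest

This section is not needed for Theorem 1. A scenario $S$ is now a set of pairs, and the LP has a constraint for each $U$ that separates a pair of $S$. All other definitions and the Monday algorithm are unchanged. Lemma 2 holds for each pair $\{u,v\}\in S$, with the same proof. Lemmas 3–5 do not use the LP constraints, so they remain valid.

Given a partition of $V$, call a part *active* if it separates some pair of $S$.

**Lemma 7 (Close Parts Lemma).** *If a partition of $V$ has $k\ge1$ active parts, then two distinct active parts contain vertices at $D$-distance at most $64h^3Y_S/k$.*

*Proof.* Take $L=2hY_S/k$ and suppose that the claim fails. Then (4.1) holds whenever $u$ and $v$ lie in different active parts.

From each active part choose a vertex $v$ that is paired with a vertex $v'$ outside the part. The part containing $v'$ is also active. Let $A_v^+=\{w:d_{\ell(v)}(v,w)\le2\}$. We claim that $\nu_S(A_v^+)>L/2$.

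- If $v'\notin A_v$, apply Lemma 2 to $A_v\subseteq A_v^+$.
- If $v'\in A_v$, then (4.1) forces $\ell(v')<\ell(v)$ and $v\notin A_{v'}$. Since $d_{\ell(v)}\le d_{\ell(v')}$, we have $A_{v'}\subseteq A_v^+$. Apply Lemma 2 to $A_{v'}$.

By (4.1), the chosen sets $A_v^+$ of the same level are disjoint. As before, $kL/2<h\,\nu_S(V)\le kL/2$, a contradiction. $\square$

*Proof of Theorem 2.* On Tuesday, start from the partition into singletons. While some part is active, merge the two $D$-closest active parts and buy the missing edges of a shortest path between them. This is essentially the gluttonous rule studied by Gupta and Kumar [13].

Each part stays connected by purchased edges, so every pair is connected at the end. Each merge lowers the number of active parts, so Lemma 7 bounds the total cost by $64h^3Y_S\sum_{k=1}^n1/k\le64h^4Y_S$. This settles the explicit model.

The proof of Lemma 1 applies word for word to forests. In the black-box model, we complete the solution on Tuesday with the polynomial-time 2-approximation for Steiner forest [1], giving the edges of $E_M$ cost zero. $\square$

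## 6 Summary and Open Problems

Two greedy scans round the cut LP for two-stage stochastic Steiner tree and forest within a factor $O(\log^4n)$, provided that the costs do not depend on the scenario. In particular, this LP has integrality gap $O(\log^4 n)$.

The loss on Monday is only $O(\log n)$. The four logarithms on Tuesday come from the stretch of the spanner, the length of the climb, the overlap between levels, and the harmonic sum. Can they be reduced to one, matching the bound of [11] for prescribed pairs? We have also not addressed the version with more than two stages, which was posed in [12].

## References

1. A. Agrawal, P. Klein, and R. Ravi, *When trees collide: An approximation algorithm for the generalized Steiner problem on networks*, SIAM J. Comput., 24 (1995).
2. I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, *On sparse spanners of weighted graphs*, Discrete Comput. Geom., 9 (1993).
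3. B. Awerbuch, Y. Azar, and Y. Bartal, *On-line generalized Steiner problem*, Theoret. Comput. Sci., 324 (2004).
4. P. Berman and C. Coulston, *On-line algorithms for Steiner tree problems*, in STOC, 1997.
5. M. Charikar, C. Chekuri, and M. Pál, *Sampling bounds for stochastic optimization*, in RANDOM, 2005.
6. M. Charikar and A. Karagiozova, *On non-uniform multicommodity buy-at-bulk network design*, in STOC, 2005.
7. C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, *Approximation algorithms for nonuniform buy-at-bulk network design*, SIAM J. Comput., 39 (2010).
8. C. Chekuri and R. Jain, *Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing*, arXiv:2404.16725, 2024.
9. C. Chekuri, S. Khanna, and J. Naor, *A deterministic algorithm for the cost-distance problem*, in SODA, 2001.
10. M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng, *Lower-stretch spanning trees*, in STOC, 2005.
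11. I. Gholami and M. Hajiaghayi, *Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap*, arXiv:2611.06894, 2026.
12. A. Gupta, M. Hajiaghayi, and A. Kumar, *Stochastic Steiner tree with non-uniform inflation*, in APPROX, 2007.
13. A. Gupta and A. Kumar, *Greedy algorithms for Steiner forest*, in STOC, 2015.
14. A. Gupta and M. Pál, *Stochastic Steiner trees without a root*, in ICALP, 2005.
15. A. Gupta, M. Pál, R. Ravi, and A. Sinha, *Boosted sampling: Approximation algorithms for stochastic optimization*, in STOC, 2004.
16. A. Gupta, R. Ravi, and A. Sinha, *An edge in time saves nine: LP rounding approximation algorithms for stochastic network design*, in FOCS, 2004.
17. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).
18. M. Imase and B. M. Waxman, *Dynamic Steiner tree problem*, SIAM J. Discrete Math., 4 (1991).
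19. G. Kortsarz and Z. Nutov, *Approximating some network design problems with node costs*, in APPROX, 2009.
20. A. Meyerson, K. Munagala, and S. Plotkin, *Cost-distance: Two metric network design*, in FOCS, 2000.
21. D. B. Shmoys, É. Tardos, and K. Aardal, *Approximation algorithms for facility location problems*, in STOC, 1997.
22. M. Thorup and U. Zwick, *Approximate distance oracles*, J. ACM, 52 (2005).
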